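# On Convergence of Least-Squares Power Series Approximations to Continuum Backstepping Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the least-squares power series algorithm of Humaloja and Bekiaris-Liberis computes when applied to the backstepping kernel equations of a continuum of linear hyperbolic PDEs. The parameters are analytic on polydisks of radius larger than one. We show that the approximations converge to the kernels if and only if the residual tends to zero, and that for polynomial parameters they always converge, possibly to a wrong limit. For transport speeds $\lambda(y),\mu$ that do not depend on the spatial variable, we obtain a sharp criterion: the algorithm converges to the kernels for all coupling parameters if and only if $\lambda(y)+\mu$ has no zero in the open unit disk. If there is no zero in the closed disk, the convergence is geometric, even when the Taylor series of the kernel diverges. For such speeds and polynomial parameters, we find the exact rate of the residual under a nondegeneracy condition. For general speeds, we give a sufficient condition. We also exhibit an unstable system whose computed gains tend to zero, although they converge to the backstepping gains once the ensemble is indexed in reverse order.

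## 1. Introduction

Backstepping yields stabilizing boundary feedback for systems of $n+1$ hyperbolic PDEs [1] and for their continuum counterparts [2], and the continuum gains also stabilize sufficiently large finite systems [3, 4]. The gains are obtained from kernel PDEs, which can rarely be solved explicitly. Humaloja and Bekiaris-Liberis [5] compute the continuum kernels by inserting polynomials into these PDEs and matching coefficients. This usually gives more equations than unknowns, so they use least squares. The output is then, in general, not a Taylor polynomial of the kernel. In the present paper, we ask what it converges to, in particular when the Taylor series does not converge.

The power series method [6, 7] is justified through analyticity of the kernels, and convergent series have been obtained for further specific systems in [8, 9]. In a different approach [10], residuals of polynomial kernels are minimized over the real domain. For the continuum, [5, Thm 1] asserts that the kernels inherit analyticity on a polydisk from the parameters, and [5, Prop. 1] deduces convergence of the algorithm. However, complexified characteristics may leave the polydisk, and our examples show that neither statement holds in the stated generality. (That $\theta/(\lambda+\mu)$ need not be analytic is already noted in [5, footnote 5].) We know of no earlier analysis of the algorithm that does not rely on convergence of the Taylor series.

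Our main result is that the algorithm does not need the Taylor series to converge. For speeds independent of the spatial variable, and for a class of proportional, spatially varying speeds, it converges for all analytic couplings exactly when $\lambda+\mu$ has no zero with $|y|<1$. The convergence is geometric if the closed disk is free of zeros, and at least algebraic if there are zeros on the circle only. The geometric case includes both numerical examples of [5], as well as systems whose Taylor series diverges at points where the gain is needed.

For arbitrary speeds, we prove that a vanishing residual is necessary and sufficient for convergence to the kernels, and we give a sufficient condition for geometric convergence. We do not obtain a full characterization in terms of the speeds in this generality. An example shows that the zeros of $\lambda+\mu$ alone cannot provide one.

Three ideas are taken from elsewhere. For the algebraic equation $fp=1$, least-squares coefficient matching produces the optimal polynomial approximants of filter design, whose dependence on the zeros of $f$ is classical [11, 12]. Approximating a Goursat kernel by special solutions fitted on the diagonal appears, for transmutation kernels on real intervals, in [13, 14]. Our completeness argument is a quantitative form of Keldysh's method, which combines resolvent bounds with the Phragmén–Lindelöf principle [15, Ch. V]. The difficulty here is to make the residual small on a polydisk on which the kernel need not exist.

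Section 2 formulates the algorithm in a Hardy space, and Section 3 studies its limit. Section 4 proves the convergence criteria. Section 5 contains examples, Section 6 treats large-scale systems, and Section 7 concludes the paper.

## 2. Continuum Kernel Equations and Their Least-Squares Approximation

In this section, we recall the kernel equations and identify the norm that the algorithm minimizes. For $x,y\in[0,1]$, consider

$$
\begin{aligned}
u_t+\lambda(x,y)u_x&=\int_0^1\sigma(x,y,\eta)u(t,x,\eta)\,d\eta+W(x,y)v,\\
v_t-\mu(x)v_x&=\int_0^1\theta(x,y)u(t,x,y)\,dy,
\end{aligned}\tag{1}
$$

with $u(t,0,y)=q(y)v(t,0)$ and $v(t,1)=U(t)$. We call $\lambda,\mu$ the speeds and $\sigma,\theta,W,q$ the couplings. By [2, Thm 1], the system is exponentially stabilized by

$$
U(t)=\int_0^1\Big[\int_0^1k(1,\xi,y)u(t,\xi,y)\,dy+\bar k(1,\xi)v(t,\xi)\Big]d\xi. \tag{2}
$$

Here $\bar k$ is defined on $\mathcal T=\{0\le\xi\le x\le1\}$ and $k$ on $\mathcal P=\mathcal T\times[0,1]$. A bar over a function is part of its name. The pair $\mathbf k=(k,\bar k)$ solves $L\mathbf k=\mathbf b$, where $\mathbf b=(0,0,-\theta,0)$ and, for $\mathbf p=(p,\bar p)$,

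$$
\begin{aligned}
L_1\mathbf p&=\mu(x)\partial_xp-\partial_\xi\big(\lambda(\xi,y)p\big)-\theta(\xi,y)\bar p-\int_0^1\sigma(\xi,\eta,y)p(x,\xi,\eta)\,d\eta,\\
L_2\mathbf p&=\mu(x)\partial_x\bar p+\partial_\xi\big(\mu(\xi)\bar p\big)-\int_0^1W(\xi,y)p(x,\xi,y)\,dy,\\
L_3\mathbf p&=\big(\lambda(x,y)+\mu(x)\big)p(x,x,y),\\
L_4\mathbf p&=\mu(0)\bar p(x,0)-\int_0^1q(y)\lambda(0,y)p(x,0,y)\,dy.
\end{aligned}\tag{3}
$$

We write $\mathcal D_r=\{z\in\mathbb C:|z|<r\}$, $\mathcal D=\mathcal D_1$, and $\phi(x)=\int_0^xdt/\mu(t)$. The following is the setting of [5, Thm 1].

**Assumption 1.** The parameters are analytic on polydisks of some radius $R>1$ centered at the origin, and real for real arguments. Moreover, $\lambda>0$ on $[0,1]^2$ and $\mu>0$ on $[0,1]$.

A superscript $N$, as in $\theta^N$, $L^N$, $\mathbf b^N$, indicates that the parameters are replaced by their Taylor polynomials of total degree $N$. For a quadruple of power series, let $\|\cdot\|_H$ be the Euclidean norm of all its coefficients. This is the norm of a product $H$ of Hardy spaces $H^2$ on unit polydisks. In each component, it equals the root mean square over the unit torus.

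Algorithm 1 of [5] returns the pair $\mathbf k_N$ of real polynomials of total degree at most $N$ that minimizes $\|L^N\mathbf p-\mathbf b^N\|_H$. We set

$$
\mathbf e_N=(e_{N,1},\dots,e_{N,4})=L^N\mathbf k_N-\mathbf b^N,\qquad\rho_N=\|\mathbf e_N\|_H .
$$

Thus $\rho_N$ is the residual $\|\mathbf{Ax}-\mathbf b\|_2$ tabulated in [5], and $L^N\mathbf k_N$ is an orthogonal projection of $\mathbf b^N$. As the data are real, allowing complex coefficients does not change this projection.

We measure errors in the norm

$$
\|\mathbf p\|_X^2=\max_{0\le x\le1}\int_0^x\Big(\int_0^1|p(x,\xi,y)|^2dy+|\bar p(x,\xi)|^2\Big)d\xi,
$$

which controls the $L^2$ norm of the gains in (2). Let $\|\cdot\|_0$ be the $L^2$ norm of a quadruple over the real domains $\mathcal P$, $\mathcal T$, $[0,1]^2$, $[0,1]$. Hilbert's inequality $\int_0^1|\sum g_jt^j|^2dt\le\pi\sum|g_j|^2$, applied in each variable, gives

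$$
\|\mathbf g\|_0\le\pi^{3/2}\|\mathbf g\|_H. \tag{4}
$$

Throughout, $N$ is sufficiently large. The letters $C$ (large) and $a$ (small) denote positive constants that may change from line to line. They depend on the parameters and on fixed auxiliary domains, but not on $N$ or on the integers $m,d$ below.

## 3. Limit of the Least-Squares Approximations

In this section, the speeds are arbitrary. We first relate the error to the residual, and then identify an obstruction to convergence.

### 3.1. The Residual as a Test of Convergence

We call a pair *regular* if it is continuous on its real domain together with its first derivatives in $x$ and $\xi$.

**Lemma 1.** *Under Assumption 1, the equation $L\mathbf k=\mathbf b$ has a unique regular solution. Every regular pair satisfies $\|\mathbf p\|_X\le C\|L\mathbf p\|_0$ and $\|\mathbf p\|_X\le C\|L^N\mathbf p\|_0$.*

*Proof.* See Appendix A. ∎

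In particular, the minimizer $\mathbf k_N$ is unique.

**Theorem 1.** *Let Assumption 1 hold.*

1. *We have $\|\mathbf k_N-\mathbf k\|_X\le C(\rho_N+e^{-aN})$.*
2. *If $\mathbf k_N\to\mathbf k$ in $L^2(\mathcal P)\times L^2(\mathcal T)$ along a subsequence, then $\rho_N\to0$ along that subsequence.*
3. *If the parameters are polynomials, then $\mathbf k_N$ converges in the norm $\|\cdot\|_X$, and the limit is $\mathbf k$ if and only if $\rho_N\to0$.*

*Proof.* We have $L^N(\mathbf k_N-\mathbf k)=\mathbf e_N+(\mathbf b^N-\mathbf b)+(L-L^N)\mathbf k$. The last two terms are $\mathcal O(e^{-aN})$ on the real domains, so Lemma 1 and (4) give the first claim.

For the second claim, orthogonality gives

$$
\rho_N\le\|\mathbf b\|_H,\qquad\rho_N^2=\langle e_{N,3},\theta^N\rangle_{H^2}. \tag{5}
$$

Let $\varphi(x,\xi,y)$ be smooth and vanish for $x=1$ and for $\xi=0$. Integration by parts yields

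$$
\begin{aligned}
&\int_{\mathcal P}\varphi L_1\mathbf p+\int_{[0,1]^2}\varphi(x,x,y)L_3\mathbf p\\
&\qquad=\int_{\mathcal P}\Big[\big(\lambda\partial_\xi\varphi-\partial_x(\mu\varphi)\big)p-\varphi\Big(\theta\bar p+\int_0^1\sigma p\,d\eta\Big)\Big].
\end{aligned}
$$

The right-hand side is continuous in $\mathbf p$ for the $L^2$ norm. Apply this identity to $\mathbf k$, apply its truncated version to $\mathbf k_N$, and subtract. By (4), every weak limit point $\mathbf e\in H$ of the subsequence satisfies

$$
\int_{\mathcal P}\varphi e_1+\int_{[0,1]^2}\varphi(x,x,y)e_3=0.
$$

Taking $\varphi$ supported away from the diagonal gives $e_1=0$ on $\mathcal P$. Then $e_3$ vanishes on $(0,1)^2$, and hence identically. Therefore $e_{N,3}\to0$ weakly. Since $\theta^N\to\theta$ in $H^2$, (5) gives $\rho_N\to0$.

For polynomial parameters, $L^N=L$ and $\mathbf b^N=\mathbf b$. The vectors $L\mathbf k_N$ are then projections of $\mathbf b$ onto increasing subspaces, so they converge in $H$. By Lemma 1 and (4), $\mathbf k_N$ is a Cauchy sequence. The first two claims complete the proof. ∎

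**Remark 1.** Both the residual and the difference between consecutive orders are monitored in [5, Sect. 6]. For polynomial parameters, the latter tends to zero whether or not the limit is correct.

### 3.2. Effect of Complex Zeros of $\lambda+\mu$

Let $(x_0,y_0)\in\mathcal D_R^2$ be a zero of $\lambda+\mu$. This function does not vanish identically on the complex line through $(x_0,y_0)$ and the origin. By Rouché's theorem, $\lambda^N+\mu^N$ has a zero $(x_N,y_N)$ within distance $Ce^{-aN}$ of $(x_0,y_0)$. At that zero $e_{N,3}=\theta^N$, so the Cauchy–Schwarz inequality gives

$$
|\theta^N(x_N,y_N)|^2\le\rho_N^2\sum_{i+j\le\deg e_{N,3}}|x_N|^{2i}|y_N|^{2j}. \tag{6}
$$

Here $\deg e_{N,3}\le2N$. For polynomial parameters, $\deg e_{N,3}\le N+C$ and we may take $(x_N,y_N)=(x_0,y_0)$.

**Proposition 1.** *Let Assumption 1 hold, and let $\mathcal Z$ be the zero set of $\lambda+\mu$ in $\mathcal D^2$.*

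1. *If $\theta$ is nonzero at some point of $\mathcal Z$, then $\liminf\rho_N>0$, and no subsequence of $\mathbf k_N$ converges to $\mathbf k$ in $L^2$.*
2. *If $\theta$ is a finite linear combination of functions $(1-x_0x)^{-1}(1-y_0y)^{-1}$ with $(x_0,y_0)\in\mathcal Z$, then $\|\mathbf k_N\|_X\to0$, whatever $\sigma,W,q$ are.*

*Proof.* The first claim follows from (6), where the sum stays bounded, and Theorem 1.

For the second, form $\tilde\theta_N$ from $\theta$ by replacing each $(x_0,y_0)$ with $(x_N,y_N)$. The function $(1-x_Nx)^{-1}(1-y_Ny)^{-1}$ is the reproducing kernel of $H^2$ at the complex conjugate of $(x_N,y_N)$, which is also a zero of $\lambda^N+\mu^N$. Hence $(0,0,\tilde\theta_N,0)$ is orthogonal to $L^N\mathbf p$ for every polynomial pair $\mathbf p$. It follows that $\|L^N\mathbf k_N\|_H\le\|\theta^N-\tilde\theta_N\|_{H^2}\to0$. Lemma 1 and (4) give the claim. ∎

## 4. On Convergence Beyond the Taylor Series

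In this section, we show that the obstruction of Proposition 1 is the only one for the following class of speeds. The class contains all speeds that are independent of $x$.

### 4.1. Convergence Criterion and Rates

**Assumption 2.** We have $\lambda(x,y)=\ell(y)\mu(x)$, where $\mu(x)\ne0$ and $\operatorname{Re}\big(x\mu'(x)/\mu(x)\big)<1$ for $|x|\le1$.

Let $R_*$ be the smallest modulus of a zero of $1+\ell$ in $\mathcal D_R$, with $R_*=\infty$ if there is none. For polynomial parameters we take $R=\infty$. We call $\theta$ *nondegenerate* if $\theta(\cdot,y_0)\not\equiv0$ for some zero $y_0$ of modulus $R_*$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

1. *If $R_*>1$, then $\rho_N+\|\mathbf k_N-\mathbf k\|_X\le Ce^{-aN}$.*
2. *If $R_*=1$, then $\rho_N+\|\mathbf k_N-\mathbf k\|_X\le CN^{-a}$. If $\theta$ is nondegenerate, then also $\rho_N\ge C^{-1}N^{-1/2}$.*
3. *If $R_*<1$ and $\theta$ is nondegenerate, then no subsequence of $\mathbf k_N$ converges to $\mathbf k$ in $L^2$.*

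*In particular, the algorithm converges to the kernels for all couplings satisfying Assumption 1 if and only if $R_*\ge1$.*

**Proposition 2.** *Let Assumption 1 hold with polynomial parameters and speeds independent of $x$. If $\lambda$ is constant, then $\rho_N^{1/N}\to0$. Otherwise, for nondegenerate $\theta$,*

$$
\lim_{N\to\infty}\rho_N^{1/N}=\frac1{R_*}\quad\text{if }R_*>1,\qquad\qquad\lim_{N\to\infty}\frac{\log\rho_N}{\log N}=-\frac12\quad\text{if }R_*=1.
$$

Both results are proved in Section 4.3.

**Remark 2.** Let $\mu$ be constant and $\lambda$ be an affine function of $y$ alone. If $\lambda$ is increasing, the criterion reads $\lambda(1)\le2\lambda(0)+\mu$. If $\lambda$ is decreasing, then always $R_*>1$. For such speeds, one should therefore index the ensemble from the fastest component to the slowest, provided that the couplings satisfy Assumption 1 in that indexing.

### 4.2. Approximation by Separable Solutions

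To bound $\rho_N$, it suffices to find an analytic pair that has a small residual and is not too large.

**Lemma 2.** *Let Assumption 1 hold and $1<r'<r<R$. Let $p,\bar p$ be analytic and bounded by $M\ge1$ on polydisks of radius $r$. Let $h(y)$ be a polynomial of degree at most $N_h\le N$, bounded by $M'\ge1$ on $\mathcal D$. Then*

$$
\rho_N\le\|L(hp,\bar p)-\mathbf b\|_H+CMM'(r'/r)^{N-N_h}.
$$

*Proof.* On polydisks of radius $r'$, the homogeneous parts of degree $j$ of $p$ and $\bar p$ are bounded by $M(r'/r)^j$. Truncating $p,\bar p$ at degree $N-N_h$ thus turns $(hp,\bar p)$ into a competitor in the least-squares problem, and changes it by at most $CMM'(r'/r)^{N-N_h}$ on $\mathcal D_{r'}^2\times\mathcal D$. Likewise, truncation changes the parameters by at most $C(r'/r)^N$. Since (3) has no derivatives in $y$, Cauchy's estimates in $x,\xi$ give the stated bound on the change of the residual, uniformly on the unit polydisks and hence in $H$. ∎

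We build such pairs from *separable* pairs $e^{s\phi(x)}\big(g(\xi,y),\bar g(\xi)\big)$, $s\in\mathbb C$. The closed-form kernels of [5, Sect. 4] consist of a single such term.

Let $Y$ be either $[0,1]$ or $\overline{\mathcal D}_r$ with $r>1$. Let $\Omega\ni0$ be a bounded convex domain for which there are real points $\alpha_\pm\in\overline\Omega$ and an angle $\gamma<\pi/2$ with

$$
|\arg(\alpha_+-z)|\le\gamma,\qquad|\arg(z-\alpha_-)|\le\gamma,\qquad z\in\Omega. \tag{7}
$$

**Lemma 3.** *Let the parameters be analytic in a neighborhood of $x\in\overline\Omega$, $y,\eta\in Y$. Suppose that on $\overline\Omega\times Y$ the functions $\lambda,\mu,\lambda+\mu$ do not vanish and*

$$
|\arg(1/\lambda+1/\mu)|<\pi/2-\gamma. \tag{8}
$$

*Then, for every $m\ge1$, there is a finite sum $\mathbf p$ of separable pairs such that, on $\Omega^2\times Y$,*

$$
L_1\mathbf p=L_2\mathbf p=L_4\mathbf p=0,\qquad|L_3\mathbf p+\theta|\le Ce^{-m},\qquad|\mathbf p|\le C^m.
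$$

*The pair $\mathbf p$ is continuous, analytic in $x,\xi$, and, if $Y$ is a disk, analytic in $y$ in its interior.*

*Proof.* See Appendix B. ∎

This already gives a result for speeds with arbitrary dependence on $x$ and $y$.

**Theorem 3.** *Let Assumption 1 hold, let $1<R_0<R$, and let $\mathcal K$ be the convex hull of $\overline{\mathcal D}\cup\{\pm R_0\}$. Suppose that on $\mathcal K\times\overline{\mathcal D}$ the functions $\lambda,\mu,\lambda+\mu$ do not vanish and*

$$
|\arg(1/\lambda+1/\mu)|<\arccos(1/R_0).
$$

*Then $\rho_N+\|\mathbf k_N-\mathbf k\|_X\le Ce^{-aN}$.*

*Proof.* Let $Y=\overline{\mathcal D}_r$, and let $\Omega$ be the interior of the convex hull of $\overline{\mathcal D}_r\cup\{\pm R_0\}$. Then (7) holds with $\gamma=\arcsin(r/R_0)$, and Lemma 3 applies for $r>1$ close to one. Lemma 2 with $h=1$ and $r'=\sqrt r$ gives $\rho_N\le Ce^{-m}+C^mr^{-N/2}$. Take $m=\lfloor\epsilon N\rfloor$ with a small fixed $\epsilon>0$, and use Theorem 1. ∎

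For instance, Theorem 3 covers $\mu=1$, $\lambda=1+(x+y)/3$ whenever $R>5/4$. Indeed, for $R_0=5/4$ we have $|\lambda-1|\le3/4$, so $|\arg(1+1/\lambda)|\le\arcsin(12/23)<\arccos(4/5)$.

### 4.3. Continuation with Respect to $y$

In Theorem 2, the speed $\lambda$ may vanish or have any argument at complex $y$, so Lemma 3 is available only for $Y=[0,1]$. This turns out to be enough, because the integrals in (3) involve only real values of the ensemble variable.

Let Assumptions 1 and 2 hold with $R_*\ge1$. Let $y_1,\dots,y_J$ be the zeros of $1+\ell$ on the unit circle, repeated by multiplicity, where possibly $J=0$. Choose $1<r<r_1<r_2<r_3<R$ such that $1+\ell$ has no other zeros in $\overline{\mathcal D}_{r_3}$ and the conditions on $\mu$ hold there.

Then $\operatorname{Re}(1+x\phi''/\phi')>0$ on $\mathcal D_{r_3}$. By the classical convexity criterion [16, Thm 2.11], $\phi$ maps each $\mathcal D_t$, $t\le r_3$, conformally onto a convex domain. Introduce the variables $z=\phi(x)$, $\zeta=\phi(\xi)$ and the unknown $\mu(\xi)\mathbf p$. After multiplying $L_1,L_2$ by $\mu(\xi)$, we obtain (3) with speeds $\ell(y)$ and $1$, and with the couplings composed with $\phi^{-1}$.

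We work with these normalized equations. Returning to the original ones only changes constants, since $\mu$ and $1/\mu$ are bounded. Put

$$
G=\phi(\overline{\mathcal D}_r),\qquad Q=G^2\times\overline{\mathcal D}_r.
$$

The transport problem $w_z-\ell w_\zeta=F$, $(1+\ell)w(z,z,y)=F_0(z,y)$ has the solution

$$
\mathcal S(F,F_0)=\frac1{1+\ell}\Big[F_0(z_0,y)+(z-\zeta)\int_0^1F\big(z_0+t(z-z_0),\,z_0+t(\zeta-z_0),\,y\big)dt\Big], \tag{9}
$$

where $z_0=(\ell z+\zeta)/(1+\ell)$. For $y\in[0,1]$, the point $z_0$ is a convex combination of $z$ and $\zeta$. Hence $\mathcal S$ is bounded in the maximum norm on $G^2\times[0,1]$.

**Lemma 4.** *Let $\mathbf p$ be continuous for $(z,\zeta)$ near $G^2$ and $y\in[0,1]$, and analytic in $(z,\zeta)$. Suppose that, for some $\varepsilon\le1\le M$,*

$$
L_1\mathbf p=L_2\mathbf p=L_4\mathbf p=0,\qquad|L_3\mathbf p+\theta|\le\varepsilon,\qquad|\mathbf p|\le M
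$$

*on $G^2\times[0,1]$. Define on $Q$*

$$
F(z,\zeta,y)=\theta(\zeta,y)\bar p(z,\zeta)+\int_0^1\sigma(\zeta,\eta,y)p(z,\zeta,\eta)\,d\eta.
$$

*If $F,\theta$ are within $\varepsilon$ on $Q$ of polynomials $F_d,\theta_d$ of degree at most $d$, where $d\ge1$, then for $N\ge2J(d+1)$,*

$$
\rho_N\le C\varepsilon+C^dM\big(JN^{-1/2}+N^{J(d+1)}r^{-N/4}\big). \tag{10}
$$

*Proof.* Let $w=\mathcal S(F_d,-\theta_d)$. For $y\in[0,1]$ we have $p=\mathcal S(F,L_3\mathbf p)$, so

$$
|w-p|\le C\varepsilon\quad\text{on }G^2\times[0,1]. \tag{11}
$$

By Cauchy's estimates at the origin, the coefficients of $F_d,\theta_d$ are at most $C^dM$. By (9), $(1+\ell)^{d+1}w$ is a polynomial in $z,\zeta,y,\ell(y)$, bounded by $C^dM$ on $Q$. With $\Pi(y)=\prod_j(1-y/y_j)^{d+1}$, the function $\Pi w$ is therefore analytic and bounded by $C^dM$ on $Q$.

We next remove the poles of $w$ by a multiplier close to one. If $J=0$, put $g=h=1$. Otherwise, let $\nu=\lfloor N/(2J(d+1))\rfloor$ and

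$$
\psi(y)=\frac1\nu\sum_{i=0}^{\nu-1}y^i,\qquad g(y)=\prod_{j=1}^J\big(1-\psi(y/y_j)\big)^{d+1},\qquad h=g/\Pi.
$$

On $\mathcal D$ we have $|\psi|\le1$ and $|1-\psi(y)|\le\nu|1-y|$, while $\|\psi\|_{H^2}=\nu^{-1/2}$. Thus $h$ is a polynomial of degree at most $N/2$, bounded by $N^{J(d+1)}$ on $\mathcal D$. Telescoping the product gives

$$
\|1-g\|_{H^2}\le2^{J(d+1)}\nu^{-1/2}\le C^dJN^{-1/2}.
$$

Put $\Delta=gw-p$ for $y\in[0,1]$. Since $g$ depends only on $y$,

$$
L(gw,\bar p)-\mathbf b=\Big(gF_d-F-\int_0^1\sigma\Delta\,d\eta,\ -\int_0^1W\Delta\,dy,\ \theta-g\theta_d,\ -\int_0^1q\ell\,\Delta|_{\zeta=0}\,dy\Big).
$$

By (11) and Hilbert's inequality, $\int_0^1|\Delta|\,dy\le C\varepsilon+CM\|1-g\|_{H^2}$, uniformly on $G^2$. The same bound holds for the $H^2$ norms in $y$ of $gF_d-F$ and $\theta-g\theta_d$. It therefore holds for the $H$ norm of the residual in the original variables. Lemma 2, applied to $gw=h\cdot\Pi w$ with $r'=\sqrt r$, gives (10). ∎

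*Proof of Theorem 2.* The third claim follows from Proposition 1. For the lower bound in the second claim, use (6) with $|x_0|<1$, $|y_0|=1$, and $\theta(x_0,y_0)\ne0$. The sum in (6) is then $\mathcal O(N)$.

For the upper bounds, let $\alpha_\pm=\phi(\pm r_2)$, and let $\Omega$ be the interior of the convex hull of $\phi(\overline{\mathcal D}_{r_1})\cup\{\alpha_\pm\}$. Then $G\subset\Omega$ and $\overline\Omega\subset\phi(\mathcal D_{r_3})$. The set $\phi(\overline{\mathcal D}_{r_1})$ is convex and symmetric about the real axis. Its points thus have real parts in $[\phi(-r_1),\phi(r_1)]\subset(\alpha_-,\alpha_+)$, which gives (7) for some $\gamma<\pi/2$. For the normalized equations and $Y=[0,1]$, the left-hand side of (8) is zero.

Let $\mathbf p$ be given by Lemma 3. Then $F$ is analytic and bounded by $C^m$ on $\Omega^2\times\mathcal D_{r_3}$. We use the Bernstein–Walsh theorem in the following form: a function analytic and bounded by one on a fixed neighborhood of $Q$ is within $Ce^{-ad}$ on $Q$ of a polynomial of degree at most $d$. For a product of planar convex sets, this follows by Faber expansion in each variable [17, Ch. I].

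Thus Lemma 4 applies for large $m$, with $\varepsilon=Ce^{-m}$, $M=C^m$, and $d\le Cm$. If $J=0$, take $m=\lfloor\epsilon N\rfloor$ with a small fixed $\epsilon>0$, so that (10) gives $\rho_N\le Ce^{-aN}$. If $J>0$, take $m=\lfloor\epsilon\log N\rfloor$. Then $N^{J(d+1)}\le e^{C\log^2N}$, and (10) gives $\rho_N\le CN^{-a}$. The error bounds follow from Theorem 1. Finally, $\theta=1$ is nondegenerate whenever $R_*<1$, which gives the stated equivalence. ∎

*Proof of Proposition 2.* The lower bounds on $\rho_N$ follow from (6). As shown in Appendix A, for $y\in[0,1]$ the kernels are entire in $(x,\xi)$. Hence the function $F$ associated with $\mathbf p=\mathbf k$ is entire in all variables, and (9) extends $k$ analytically to $\mathbb C^2\times\mathcal D_{R_*}$.

If $R_*>1$, Lemma 2 gives $\limsup\rho_N^{1/N}\le r'/r$ for all $1<r'<r<R_*$. This includes constant $\lambda$, for which $R_*=\infty$. If $R_*=1$, apply Lemma 4 with $\mathbf p=\mathbf k$, $M=C$, and $\varepsilon=N^{-1/2}$. As $F$ is entire, Taylor polynomials of degree $d=o(\log N)$ suffice. Then (10) gives $\rho_N\le N^{-1/2+o(1)}$. ∎

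## 5. Examples

All examples satisfy Assumption 1 and have $\mu=1$ and $\sigma=W=0$.

**Example 1 (vanishing gains for an unstable system).** Let

$$
\lambda=1+3y,\qquad\theta=\frac{10}{3+2y},\qquad q=1.
$$

Here $\lambda+\mu$ vanishes at $y_0=-2/3$, and $\theta$ is a multiple of $(1-y_0y)^{-1}$. By Proposition 1, the computed gains tend to zero.

For real $s$, the pair $e^{st}(u^s,v^s)$ with

$$
u^s=e^{-sx/\lambda(y)},\qquad v^s=e^{sx}\Big(1-\int_0^x\!\!\int_0^1\theta(y)e^{-s(1+1/\lambda(y))\xi}\,dy\,d\xi\Big)
$$

satisfies (1) and the boundary condition at $x=0$. Since $2\le\theta\le10/3$, we have $v^0(1)<0<v^4(1)$. Let $U_N(s)$ be the value of (2) at $(u^s,v^s)$ with $\mathbf k_N$ in place of $\mathbf k$. It is continuous in $s$ and tends to zero at $s=0$ and $s=4$. Hence $v^s(1)=U_N(s)$ for some $s\in(0,4)$, and the closed loop is unstable for every sufficiently large $N$.

Replacing $y$ with $1-y$ describes the same system by $\lambda=4-3y$ and $\theta=10/(5-2y)$. Now $R_*=5/3$, and the computed gains converge geometrically to the backstepping gains.

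A wrong limit can also be found explicitly for polynomial data. For $\lambda=1+3y$, $\theta=1$, $q=0$, we have

$$
\mathbf k=\Big(-\frac1{2+3y},\,0\Big),\qquad\mathbf k_N\to\mathbf k_\infty=\Big(-\frac2{9+6y},\,0\Big).
$$

Indeed, $L\mathbf k_\infty$ lies in the closure of the image of the polynomial pairs, and $L\mathbf k_\infty-\mathbf b=(0,0,5/(9+6y),0)$ is orthogonal to that image. Thus $L\mathbf k_N\to L\mathbf k_\infty$ in $H$, and Lemma 1 applies.

**Example 2 (convergence with a divergent Taylor series).** Let $\lambda=1/5+y$, $\theta=1/(2-x)$, $q=0$. Then $\bar k=0$ and

$$
k(x,\xi,y)=-\frac1{2-\xi+(1/5+y)(2-x)}.
$$

If $3y-\xi>13/5$, the denominator of $k(t,t\xi,ty)$ changes sign on $-1<t<0$. The Taylor polynomials of $k$ are therefore unbounded at $(1,\xi,y)$. This happens on a subset of positive measure of the domain of the gain. Nevertheless $R_*=6/5$, so the algorithm converges geometrically.

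**Example 3 (Assumption 2 cannot be dropped).** Let $\lambda=2+14x/5$, $\theta=1$, $q=0$. Then $\lambda+\mu$ has no zero on $\overline{\mathcal D}^2$. We show that $\mathbf k_N$ still converges to a wrong limit, because a complex characteristic meets the diagonal twice.

Let $w$ follow the polygonal path with vertices $-i\pi/2$, $1-i\pi/2$, $1+i\pi/2$, $i\pi/2$. Define a path $(x,\xi)$ by

$$
\lambda(x)=w,\qquad\lambda(\xi)=\omega:=-\tfrac\pi2e^{-w}.
$$

Along it, $d\xi/dx=-\lambda(\xi)$, and $x=\xi$ at both ends. On the horizontal sides, $w=t\pm i\pi/2$ and $\omega=\pm i(\pi/2)e^{-t}$. On the vertical side, $|\omega|=\pi/(2e)$. Hence $|w-2|$, $|\omega-2|$, and $|w-\omega|$ are all below $2.6$, so that $|x|,|\xi|,|x-\xi|<13/14$.

Suppose that $\rho_N\to0$. Then $\mathbf e_N\to0$ locally uniformly in the open polydisks. Integrating $e_{N,2}$ from $(x-\xi,0)$ to $(x,\xi)$ and using $e_{N,4}$ shows that $\bar k_N\to0$ uniformly on the path. At $y=0$, the derivative of $\lambda(\xi)k_N$ with respect to $x$ along the path is $\lambda(\xi)(e_{N,1}+\bar k_N)$, which tends to zero. But $e_{N,3}\to0$ forces the two end values of $\lambda(\xi)k_N$ to tend to $-w/(1+w)$ with $w=\pm i\pi/2$, and these differ. This contradiction and Theorem 1 prove the claim.

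## 6. Application to Large-Scale Systems

The geometric estimates carry over to the exact kernels $(k^i)_{i=1}^{n+1}$ of the $n+1$ system whose parameters are sampled at $y,\eta\in\{1/n,\dots,1\}$ [5, (1), (3), (7)]. For this, replace each integral over the ensemble variable in (3) by the average over these points. Let $\mathbf k_{N,n}$ be any resulting least-squares solution. The number of unknowns is $\mathcal O(N^3)$ for every $n$.

**Corollary 1.** *Under the conditions of Theorem 2 with $R_*>1$, or those of Theorem 3, there are $C,a,N_0$ independent of $n$ such that, for $N\ge N_0$ and $x\in[0,1]$,*

$$
\int_0^x\Big(\frac1n\sum_{i=1}^n|k_{N,n}(x,\xi,i/n)-k^i(x,\xi)|^2+|\bar k_{N,n}(x,\xi)-k^{n+1}(x,\xi)|^2\Big)d\xi\le Ce^{-aN}.
$$

*Proof.* The constructions and estimates in Lemmas 1–3, and in Lemma 4 with $J=0$, use the ensemble integral only as an integral against a probability measure on $[0,1]$. No constant depends on that measure, so the residual is at most $Ce^{-aN}$ uniformly in $n$. For the discrete measure, the samples of the solution constructed in Appendix A are the exact kernels.

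It remains to replace (4) in the first claim of Theorem 1. A polynomial of degree at most $2N$ in three variables is bounded on the unit cube by $(2N+1)^{3/2}$ times its $H^2$ norm. This factor is absorbed by decreasing $a$. ∎

## 7. Conclusions and Future Work

We showed that the least-squares power series algorithm can succeed when the Taylor series of the kernel diverges, and that it can also converge to gains that do not stabilize. Its residual tends to zero exactly when it converges to the kernels. Under Assumption 2, whether this happens for all couplings can be read off in advance from the zeros of $\lambda+\mu$ in the unit disk.

For general spatially varying speeds, a gap remains between the sufficient condition of Theorem 3 and the obstructions of Proposition 1 and Example 3. Closing it is a topic for future work. Our results also assume exact arithmetic, and the effect of rounding errors remains to be studied.

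## Appendix A. Proof of Lemma 1

Put $c=\lambda\mu/(\lambda+\mu)$ and $f=-c\theta/\mu$, both evaluated at $(\xi,y)$. For functions $g(\xi,y)$, define

$$
\begin{aligned}
\mathcal Cg(\xi)&=\int_0^1q(y)g(0,y)\,dy+\int_0^\xi\!\!\int_0^1\frac{W(t,y)}{\lambda(t,y)}g(t,y)\,dy\,dt,\\
\mathcal Bg(\xi,y)&=\frac{\theta(\xi,y)}{\mu(\xi)}\mathcal Cg(\xi)+\int_0^1\frac{\sigma(\xi,\eta,y)}{\lambda(\xi,\eta)}g(\xi,\eta)\,d\eta,\\
\mathcal Ag&=c\,(\partial_\xi g+\mathcal Bg).
\end{aligned}
$$

Use the coordinates $\tau=\phi(x)-\phi(\xi)$ and $\xi$, and set $K=\lambda(\xi,y)p$, $\bar K=\mu(\xi)\bar p$. Substitution in (3) shows that $L_2\mathbf p=L_4\mathbf p=0$ is equivalent to $\bar K(\tau)=\mathcal CK(\tau)$. In that case,

$$
L_1\mathbf p=\frac1c(\partial_\tau K-\mathcal AK),\qquad L_3\mathbf p+\theta=\frac\mu c\big(K|_{\tau=0}-f\big). \tag{A.1}
$$

Let $\Phi_t=\Phi_t(\xi,y)$ be the flow of $\dot\xi=c(\xi,y)$. The kernel equations become

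$$
K(\tau,\xi,y)=f(\Phi_\tau,y)+\int_0^\tau\big(c\,\mathcal BK(t)\big)(\Phi_{\tau-t},y)\,dt. \tag{A.2}
$$

Since $0<c<\mu$, only points of the domain $0\le\tau\le\phi(1)-\phi(\xi)$ occur. The operator $\mathcal B$ is bounded for the norm $\max|g|+\max|\partial_\xi g|$. Hence the $j$th term of the successive approximation series and its $\xi$-derivative are bounded by $C(C\tau)^j/j!$. The sum solves (A.2), which then shows that $\partial_\tau K$ is continuous as well. This gives a regular solution.

For the estimate, let $\mathbf p$ be a real regular pair, and set

$$
E_1(x)=\int_0^x\!\!\int_0^1p^2\,dy\,d\xi,\qquad E_2(x)=\int_0^x\bar p^2\,d\xi.
$$

Let $\Gamma(x)$ be the sum of the squared $L^2$ norms of $L_1\mathbf p,\dots,L_4\mathbf p$ at fixed $x$. Differentiate and integrate by parts in $\xi$. In $\mu E_1'$ the diagonal terms add up to $\int_0^1(L_3\mathbf p)^2/(\lambda+\mu)\,dy$, and in $\mu E_2'$ they cancel. Thus

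$$
\begin{aligned}
\mu E_1'&\le-\int_0^1\lambda(0,y)p(x,0,y)^2dy+C(E_1+E_2+\Gamma),\\
\mu E_2'&\le\mu(0)\bar p(x,0)^2+C(E_1+E_2+\Gamma).
\end{aligned}
$$

By the definition of $L_4$, we have $\bar p(x,0)^2\le C\int_0^1p(x,0,y)^2dy+C\Gamma$. For a small fixed $\epsilon>0$, the function $E=E_1+\epsilon E_2$ therefore satisfies $E'\le C(E+\Gamma)$ and $E(0)=0$. Grönwall's inequality gives the estimate, and with it uniqueness. The constant depends only on $C^1$ bounds for the parameters and positive lower bounds for the speeds, so it is uniform for $L^N$. ∎

In the setting of Proposition 2, we have $\Phi_t=\xi+c(y)t$, and the coefficients are entire in $\xi$. Integrating along segments, we may then iterate (A.2) on the set

$$
\Big\{(\tau,\xi)\in\mathbb C^2:|\xi|+|\tau|\max_{[0,1]}c\le T\Big\}\times[0,1]
$$

for any $T$. The $j$th term is bounded by $C_T(C_T|\tau|)^j/j!$. Hence the kernels are entire in $(x,\xi)$ and continuous in $y\in[0,1]$.

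## Appendix B. Proof of Lemma 3

We use the notation of Appendix A, integrating in $\xi$ along segments. Let $Z$ be the Banach space of continuous functions on $\overline\Omega\times Y$ that are analytic in $\xi\in\Omega$ and, if $Y$ is a disk, in $y$ in its interior. It carries the maximum norm $\|\cdot\|$, and $\mathcal B$ is bounded on $Z$.

By (A.1), each solution $g\in Z$ of $\mathcal Ag=sg$ yields, through $K=e^{s\tau}g$ and $\bar K=\mathcal CK$, a separable pair annihilated by $L_1,L_2,L_4$. We call such $g$ an eigenfunction. Our task is to approximate $f$ by sums of eigenfunctions with controlled norms and eigenvalues.

*Step 1: right inverses of $\mathcal A-s$.* The problem $(\mathcal A-s)h=g$, $h(0,\cdot)=0$ reads

$$
h=\int_0^\xi\big((sh+g)/c-\mathcal Bh\big)\,dt.
$$

The values of $\mathcal Bh$ on $[0,\xi]\times Y$ involve only those of $h$ on the same set. The $j$th Picard term is thus bounded by $C\|g\|\,(C(1+|s|)|\xi|)^j/j!$. This gives a right inverse $\mathcal R_0(s)$, entire in $s$, with $\|\mathcal R_0(s)\|\le Ce^{C|s|}$.

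By compactness, choose $\delta>0$ such that the left-hand side of (8) is at most $\pi/2-\gamma-2\delta$. Let $\Sigma_\pm$ be the closed sectors $|\arg(\pm s)|\le\delta$, and let $\Sigma=\Sigma_+\cup\Sigma_-$. For $s\in\Sigma_\pm$, define

$$
\mathcal J(s)g(\xi,y)=\int_{\alpha_\pm}^\xi\exp\Big(-s\int_\xi^z\frac{dt}{c(t,y)}\Big)g(z,y)\,dz.
$$

This is a right inverse of $\partial_\xi-s/c$. By (7), along the segment from $\xi$ to $\alpha_\pm$ we have $|\arg(s\,dt/c)|\le\pi/2-\delta$. The exponential is therefore bounded by $e^{-a|s||z-\xi|}$, so $\|\mathcal J(s)\|\le C/|s|$. For large $s\in\Sigma$,

$$
\mathcal R(s)g=(I+\mathcal J(s)\mathcal B)^{-1}\mathcal J(s)(g/c)
$$

is then a right inverse of $\mathcal A-s$. For the remaining $s\in\Sigma$, put $\mathcal R(s)=\mathcal R_0(s)$. We obtain $\|\mathcal R(s)\|\le C$ on all of $\Sigma$.

*Step 2: an entire function having $f$ as a Taylor coefficient.* The coefficients of $\mathcal A$ and the function $f$ are analytic on a fixed convex neighborhood of $\overline\Omega$. Cauchy's estimates on $m$ nested convex neighborhoods give a constant $A\ge1$ such that

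$$
\|\mathcal A^jf\|\le C(Am)^j,\qquad0\le j\le m.
$$

Define the entire $Z$-valued function

$$
V(s)=s^m\mathcal R_0(s)f+\sum_{j=0}^{m-1}s^{m-1-j}\mathcal A^jf.
$$

It satisfies $(\mathcal A-s)V(s)=\mathcal A^mf$, and its coefficient of $s^{m-1}$ is $f$. Let $S=Bm$, where $B\ge e^3A$ will be fixed below. Since $S^m\le(Am)^me^S$,

$$
\|V(s)\|\le C(Am)^me^{\Lambda S},\qquad|s|\le S, \tag{B.1}
$$

with $C$ and $\Lambda>0$ independent of $m$ and $B$.

*Step 3: the Phragmén–Lindelöf estimate.* Define a seminorm on $Z$ by

$$
\|g\|_*=\inf\Big(\Big\|g-\sum_jg_j\Big\|+e^{-\Lambda S}\sum_j\|g_j\|\Big),
$$

where the infimum runs over finite families of eigenfunctions with eigenvalues $|s_j|\le S$. The empty family gives $\|g\|_*\le\|g\|$.

For $s\in\Sigma$ with $|s|\le S$, the difference $V(s)-\mathcal R(s)\mathcal A^mf$ is an eigenfunction. By Step 1 and (B.1), it follows that $\|V(s)\|_*\le C_0(Am)^m$ there, with $C_0$ independent of $m$ and $B$. Enlarging $C_0$ if necessary, the subharmonic function

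$$
\chi(s)=\log\frac{\|V(s)\|_*}{C_0(Am)^m}
$$

is at most $\Lambda S$ on $|s|\le S$, and nonpositive on the part of this disk in $\Sigma$.

The complement of $\Sigma$ consists of the two sectors $|\arg(\mp is)|<\pi/2-\delta$. Choose $\beta>1$ with $\beta(\pi/2-\delta)<\pi/2$, and put $\kappa=\cos(\beta(\pi/2-\delta))>0$. The harmonic function $\kappa^{-1}\Lambda S\operatorname{Re}\,(\mp is/S)^\beta$ dominates $\chi$ on the boundary of the respective sector truncated at radius $S$. The maximum principle gives

$$
\chi(s)\le\kappa^{-1}\Lambda S\,(|s|/S)^\beta,\qquad|s|\le S.
$$

On the circle $|s|=e^3Am$, this bound equals $m\kappa^{-1}\Lambda(e^3A)^\beta B^{1-\beta}$. Fix $B$, independently of $m$, so that it is at most $m$. Cauchy's formula on this circle yields

$$
\|f\|_*\le C_0(Am)^me^m(e^3Am)^{1-m}=C_0e^3Am\,e^{-2m}\le Ce^{-m}.
$$

*Step 4: conclusion.* By the definition of $\|\cdot\|_*$, there are finitely many eigenfunctions $g_j$ with

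$$
|s_j|\le Bm,\qquad\Big\|f-\sum_jg_j\Big\|\le Ce^{-m},\qquad\sum_j\|g_j\|\le Ce^{\Lambda Bm}.
$$

Set $K=\sum_je^{s_j\tau}g_j$ and $\bar K=\mathcal CK$. Since $\tau=\phi(x)-\phi(\xi)$ is bounded on $\overline\Omega^2$, the corresponding pair is bounded by $C^m$. The other claims follow from (A.1). ∎
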